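# A LEAST SQUARES FORMULATION OF MONOTONE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS WITH ASYMPTOTICALLY LINEAR ERROR FROM INEXACT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider monotone semidefinite linear complementarity problems whose data are known only up to an error $\delta$. Solving the perturbed problem can give an error of order $\delta^\alpha$, with $\alpha$ exponentially small in the matrix size. We show that every solvable problem has a least squares formulation of polynomial size with a local Lipschitz error bound. A path-following phase finds this formulation from the inexact data. A Levenberg-Marquardt method with tolerance $\varepsilon$ then returns a point within $O(\delta+\varepsilon)$ of a maximally complementary solution of the *exact* problem. The method needs a bound $\tau\ge\max\{\delta,\varepsilon\}$ that lies below a threshold. The threshold and the error constant depend on the exact problem, and some such dependence is unavoidable. Strict feasibility, strict complementarity and nondegeneracy are not needed. Under the same condition on $\tau$, four runs decide feasibility, boundedness and attainment for an arbitrary semidefinite program, and give its optimal value, if finite, with error $O(\delta+\varepsilon)$. All computations are in exact real arithmetic.

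**Keywords:** Semidefinite complementarity problems, least squares reformulation, inexact data, error bounds, facial reduction, Levenberg-Marquardt method.

## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. Given $q\in\mathbb S^n$ and a linear map $\mathcal T:\mathbb S^n\to\mathbb S^n$ with $\|\mathcal T\|\le1$, the monotone semidefinite linear complementarity problem asks for a pair $z=(X,Y)$ with

$$X\succeq0,\quad Y\succeq0,\quad\langle X,Y\rangle=0,\quad\mathcal Mz:=X-Y-\mathcal T(X+Y)=q.\tag{1}$$

This is a normal form of the usual problem [11], which has $n(n+1)/2$ equations $\mathcal AX+\mathcal BY=b$ such that $\mathcal AX+\mathcal BY=0$ implies $\langle X,Y\rangle\ge0$. Indeed, $\mathcal A-\mathcal B$ is then invertible, and $\mathcal T=-(\mathcal A-\mathcal B)^{-1}(\mathcal A+\mathcal B)$ and $q=2(\mathcal A-\mathcal B)^{-1}b$ depend smoothly on the data. The class contains the optimality conditions of linear and convex quadratic semidefinite programs.

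Suppose that, because of measurement or rounding, we only know data $\tilde{\mathcal T},\tilde q$ with error

$$\delta:=\|\tilde{\mathcal T}-\mathcal T\|+\|\tilde q-q\|.$$

We want a solution of the exact problem. The perturbed problem may have no solution, and if it has one, that solution may be very inaccurate. For a linear matrix inequality of singularity degree $d$, Sturm [22] showed that a residual $\delta$ gives an error $O(\delta^{2^{-d}})$ on bounded sets, and that this exponent can be attained; see also [15, 20]. The optimal value and the feasibility status of a semidefinite program can even jump under arbitrarily small perturbations, so these problems can be ill-posed in the sense of Renegar [18].

Our starting point is a proposal of Kanzow and Petra [9]. They separate feasibility from the reduction of the complementarity gap, append redundant equations for the latter to a square reformulation, and apply a Levenberg-Marquardt method. They leave open how such equations should be chosen in general, and their local theory assumes an R-regular solution. We show that, for (1), a suitable redundant system removes all regularity assumptions and makes the error linear in $\delta$.

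To define this system, fix *exponents* $a_1,\dots,a_n\in[0,1]$. Assign the *weight* $(a_i+a_j)/2$ to the entry $X_{ij}$ and the weight $1-(a_i+a_j)/2$ to the entry $Y_{ij}$. Let $W$ consist of these weights together with $0$ and $1$. The projection $\pi_w$ keeps the entries of weight $w$ of a pair and sets all others to zero. The projections $\pi_{>w}$ and $\pi_{\ge w}$ are defined in the same way. Put

$$Q\cdot z:=(Q^TXQ,\,Q^TYQ),\qquad e:=(I,I),$$

$$q_0:=q,\qquad q_1:=\mathcal Me-q,\qquad q_w:=0\quad(0<w<1).$$

The unknown is $\xi=(Q,(z_w)_{w\in W})$, where $Q\in\mathbb R^{n\times n}$ and each $z_w$ is a pair of symmetric matrices. We set

$$\Phi(\xi):=\begin{pmatrix}Q^TQ-I&\\ \mathcal Mz_w-q_w,&w\in W\\ \pi_{>w}(Q\cdot z_w),&w\in W\end{pmatrix}.\tag{2}$$

This is a polynomial map of degree at most three, with $O(n^4)$ variables and components. A zero of $\Phi$ describes a curve $\sum_w\mu^wz_w$. The second block makes the infeasibility of this curve $O(\mu)$, and the third block makes its gap $O(\mu)$. For inexact data the equations are in general inconsistent, and we solve them in the least squares sense.

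Our results are the following.

- Every solvable problem (1) has exponents for which $\Phi$ has a zero such that $z_0$ solves (1) and a Lipschitz error bound holds near this zero.
- Given the inexact data, a tolerance $\varepsilon$ and a bound $\tau\ge\max\{\delta,\varepsilon\}$, our method finds these exponents and a point within $\kappa(\delta+\varepsilon)$ of an exact solution, provided that $\tau\le\tau_0$. It takes $O(\rho^2n\log(1/\tau))$ Newton steps, where $\rho\ge1$ bounds the eigenvalues of some solution, and $O(\log\log(1/\varepsilon))$ Levenberg-Marquardt steps.
- Under the same kind of condition on $\tau$, every semidefinite program can be classified and solved with error $O(\delta+\varepsilon)$. This includes weakly infeasible programs and programs with a duality gap or an unattained optimum.

The constants $\kappa$ and $\tau_0$ depend on the exact problem, and we do not estimate them. In particular, we do not obtain a polynomial-time test for semidefinite feasibility. We also show that no method can make both constants locally uniform or dispense with $\tau$.

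The idea of stabilizing a singular problem by imposing its degeneracy in a least squares sense goes back to Kahan [8]. Zeng developed it for multiple roots [24] and for equations whose Jacobian kernel is tangent to the solution set [25]. Our contribution is to construct such equations for every solvable problem (1), in polynomial size, and to find them from inexact data.

Several other lines of work are close. Facial reduction [4] and Ramana's dual [17] also use chains of matrices with nested zero patterns. The complete solution schemes in [13, 16] assume exact solutions of auxiliary problems, while [5] studies the backward stability of a reduction step. In [12], a solution of maximal rank is made an isolated real zero of a polynomial system, but this zero may be singular. The Levenberg-Marquardt method on strata in [1] needs second-order conditions and constraint qualifications. Fractional power expansions of central paths are studied in [2, 6] and are used for superlinear interior-point methods in [14]. To our knowledge, none of these works gives a forward error linear in the data error without regularity assumptions.

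Section 2 proves the error bound and the existence of the exponents. Section 3 states and analyzes the method. Section 4 treats arbitrary semidefinite programs and the necessity of our restrictions, and Section 5 contains final remarks.

We use the trace inner product, the Frobenius norm for matrices, and the induced norm for linear maps. Inequalities between pairs hold componentwise. For $z=(X,Y)$ and $z'=(X',Y')$ we write

$$g(z):=\langle X,Y\rangle,\qquad[z,z']:=\langle X,Y'\rangle+\langle X',Y\rangle.$$

Since $4g(z)=\|X+Y\|^2-\|X-Y\|^2$, we have $g\ge0$ on $\ker\mathcal M$. Equivalently,

$$\mathcal Mz=\mathcal Mz'\quad\Longrightarrow\quad[z,z']\le g(z)+g(z').\tag{3}$$

For $z\succ0$ and $\mu>0$, let $\sigma(z,\mu):=\|X^{1/2}YX^{1/2}/\mu-I\|$. This number depends only on the eigenvalues of $XY/\mu$. A solution of (1) is *maximally complementary* if both of its matrices have the largest rank among all solutions. The letter $\kappa$ and the symbol $O(\cdot)$ stand for constants that may depend on the exact problem, and in local statements on the reference point. They never depend on $\mu,\tau,\varepsilon$ or the perturbation. Constants in step counts are absolute.

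## 2 Properties of Φ

We first fix arbitrary exponents. Let $D:=\frac12\operatorname{diag}(a_1,\dots,a_n)$, and for $t>0$ define

$$\Gamma_tz:=\sum_{w\in W}t^w\pi_wz=\big(t^DXt^D,\;t\,t^{-D}Yt^{-D}\big).$$

Then

$$g(\Gamma_tz)=t\,g(z),\qquad\sigma(\Gamma_tz,t)=\sigma(z,1).\tag{4}$$

Let $\gamma\in(0,1]$ be the smallest distance between two elements of $W$. If $a_i\ne a_j$, then $|a_i-a_j|/2\ge\gamma$. Let $\mathcal G$ be the group of orthogonal matrices that commute with $D$. For $P\in\mathcal G$, the map $z\mapsto P\cdot z$ commutes with every $\pi_w$. Let $n_0$ and $n_1$ count the exponents equal to $0$ and $1$, respectively.

The *leading part* of $\xi$ is the pair

$$\Lambda(\xi):=\sum_{w\in W}\pi_w(Q\cdot z_w).$$

We call a zero $\xi$ of $\Phi$ *central* if $\Lambda(\xi)\succ0$ and $\sigma(\Lambda(\xi),1)<1/2$.

**Lemma 2.1** *If $\xi$ is a central zero, then $z_0$ solves (1), and its matrices have ranks $n_0$ and $n_1$. Their nonzero eigenvalues lie between the smallest and the largest eigenvalue occurring in $\Lambda(\xi)$.*

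**Proof.** The matrix $Q$ is orthogonal, $\mathcal Mz_0=q$, and $Q\cdot z_0=\pi_0\Lambda(\xi)$. The last pair consists of principal submatrices of the two positive definite matrices in $\Lambda(\xi)$, padded with zeros. Their index sets $\{i:a_i=0\}$ and $\{i:a_i=1\}$ are disjoint. All claims follow. □

With a zero $\xi^*=(Q^*,(z_w^*))$ we associate the set

$$\mathcal Z:=\big\{(Q^*P,(z_w))\;\big|\;P\in\mathcal G,\ \mathcal Mz_w=q_w,\ \pi_{>w}(Q^*\cdot z_w)=0\ \ \forall w\in W\big\}.$$

It is the product of a compact manifold and an affine space, and $\Phi$ vanishes on it. Every point of $\mathcal Z$ gives rise to the same set $\mathcal Z$. The next theorem is the source of all our stability results.

**Theorem 2.2** *Let $\xi^*$ be a central zero of $\Phi$.*

*(a) The kernel of $\Phi'(\xi^*)$ is the tangent space of $\mathcal Z$ at $\xi^*$.*

*(b) If $\xi$ is sufficiently close to $\xi^*$ and $\bar\xi$ is a nearest point of $\mathcal Z$, then*

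$$\|\xi-\bar\xi\|\le\kappa\|\Phi(\xi)\|,\qquad\xi-\bar\xi=\Phi'(\bar\xi)^Tv\ \text{ for some } v \text{ with }\ \|v\|\le\kappa\|\xi-\bar\xi\|.$$

**Proof.** (a) After an orthogonal change of basis, $Q^*=I$. The tangent space lies in the kernel because $\Phi$ vanishes on $\mathcal Z$. For the converse, define

$$K*z:=(K^TX+XK,\;-KY-YK^T)\qquad(K\in\mathbb R^{n\times n}).$$

An element $(K,(u_w))$ of the kernel satisfies

$$K^T=-K,\qquad\mathcal Mu_w=0,\qquad\pi_{>w}(K*z_w^*+u_w)=0\quad(w\in W).\tag{5}$$

Write $K=\sum_sK_s$, where $K_s$ retains the entries $K_{ij}$ with $(a_j-a_i)/2=s$. The map $z\mapsto K_s*z$ raises weights by exactly $s$. Here and below, $\pi_v=0$ for $v\notin W$.

Suppose that $K\ne K_0$, and let $s$ be maximal with $K_s\ne0$. Since $K$ is skew-symmetric, $s>0$. The pair $z^*_w$ has no entries of weight above $w$, so (5) gives

$$\pi_{>w+s}u_w=0,\qquad\pi_{w+s}u_w=-K_s*\pi_wz_w^*.$$

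Hence $u(t):=\sum_wt^{w+s}u_w\in\ker\mathcal M$ satisfies

$$\lim_{t\downarrow0}\Gamma_t^{-1}u(t)=-K_s*\Lambda(\xi^*).$$

Monotonicity and (4) give $g(\Gamma_t^{-1}u(t))\ge0$. Therefore

$$g(K_s*\Lambda(\xi^*))\ge0.\tag{6}$$

Write $\Lambda(\xi^*)=(X,Y)$, $X^{1/2}YX^{1/2}=I+E$ and $B:=X^{1/2}K_sX^{-1/2}\ne0$. The matrix $K_s$ is strictly triangular once the exponents are sorted. Thus $\operatorname{tr}B^2=0$ and $\|B+B^T\|^2=2\|B\|^2$. Since $\|E\|<1/2$,

$$-g(K_s*\Lambda(\xi^*))=\big\langle B+B^T,\;B(I+E)+(I+E)B^T\big\rangle\ge\big(2-2\sqrt2\,\|E\|\big)\|B\|^2>0.$$

This contradicts (6). So $K=K_0$, and (5) reduces to $\mathcal Mu_w=0$ and $\pi_{>w}u_w=0$, with $K$ skew-symmetric and commuting with $D$. These conditions describe the tangent space.

(b) The points of $\mathcal Z$ near $\xi^*$ are central zeros. By (a), $\Phi'$ has the same rank at all of them, so its smallest positive singular value there is at least some $c>0$. The vector $\xi-\bar\xi$ is normal to $\mathcal Z$ and hence orthogonal to $\ker\Phi'(\bar\xi)$. This gives the vector $v$, and also

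$$\|\Phi(\xi)\|\ge c\|\xi-\bar\xi\|-O(\|\xi-\bar\xi\|^2).$$

The error bound follows. □

It remains to show that central zeros exist for suitable exponents. From now until the end of Section 3, we assume that (1) has a solution $z^*$, and we choose $\rho\ge1$ with $z^*\preceq\rho e$. Let

$$\mathcal N:=\{(z,\mu)\mid0<\mu\le1,\ z\succ0,\ \mathcal Mz=q+\mu q_1,\ \sigma(z,\mu)\le1/8\}.$$

**Lemma 2.3** *If $(z,\mu),(z',\mu')\in\mathcal N$ and $\mu\le\mu'$, then*

$$[z,e]\le4\rho n,\qquad[z,z^*]\le4\rho^2n\mu,\qquad X\preceq16\rho^2n\,X'.$$

**Proof.** The pair $v=(1-\mu)z^*+\mu e$ satisfies $\mathcal Mv=\mathcal Mz$ and $g(v)\le2\rho n\mu$. As $g(z)\le2n\mu$, (3) yields $[z,v]\le4\rho n\mu$. The first two claims follow from $v\succeq\mu e$ and $v\succeq z^*/\rho$.

Now let $\theta=\mu/\mu'$ and $v=(1-\theta)z^*+\theta z'$. Again $\mathcal Mv=\mathcal Mz$, and

$$g(v)\le\theta^2g(z')+\theta[z',z^*]\le6\rho^2n\mu.$$

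Hence $\theta\langle X,Y'\rangle\le[z,v]\le8\rho^2n\mu$. Since $Y'\succeq\frac12\mu'(X')^{-1}$, we obtain $\langle X,(X')^{-1}\rangle\le16\rho^2n$, which implies the last claim. □

We use two known facts.

- If a monotone affine space of dimension $n(n+1)/2$ in $\mathbb S^n\times\mathbb S^n$ contains a positive definite pair, then for each $\mu>0$ it contains exactly one positive definite pair with $XY=\mu I$ [11].
- A semialgebraic function on $(0,1]$ either vanishes near $0$ or equals $c\mu^\alpha(1+o(1))$ as $\mu\downarrow0$, with $c\ne0$ and $\alpha$ rational [3].

The space $\{z:\mathcal Mz=q+\mu q_1\}$ contains $(1-\mu)z^*+\mu e\succ0$. It therefore contains a unique positive definite pair $(X_\mu,Y_\mu)$ with $X_\mu Y_\mu=\mu I$. This *central path* is a semialgebraic function of $\mu\in(0,1]$.

**Theorem 2.4** *There are rational exponents $0\le a_1\le\dots\le a_n\le1$, an orthogonal matrix $Q_*$ and a constant $\kappa_0$ such that*

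$$\Gamma_\mu^{-1}(Q_*\cdot z)\in\mathcal C:=\{y\mid\kappa_0^{-1}e\preceq y\preceq\kappa_0e,\ \sigma(y,1)\le1/8\}\qquad\forall(z,\mu)\in\mathcal N.$$

*Every solution $z$ of (1) satisfies $\pi_{>0}(Q_*\cdot z)=0$. In particular, its ranks are at most $n_0$ and $n_1$.*

**Proof.** For $v\ne0$, write $v^TX_\mu v=c(v)\mu^{\alpha(v)}(1+o(1))$ with $c(v)>0$. Since $(v^TX_\mu v)^{1/2}$ is a norm, the sets $V_\beta:=\{0\}\cup\{v:\alpha(v)\ge\beta\}$ are nested subspaces. Thus $\alpha$ takes finitely many values $\beta_1<\dots<\beta_m$.

Let $U_l$ be the orthogonal complement of $V_{\beta_{l+1}}$ in $V_{\beta_l}$, with $U_m=V_{\beta_m}$. Then $\alpha=\beta_l$ on $U_l\setminus\{0\}$. Form $Q_*$ from orthonormal bases of $U_1,\dots,U_m$, and let $a_i$ be the value of $\alpha$ on its $i$th column. We change the basis so that $Q_*=I$.

The matrix $\mu^{-D}X_\mu\mu^{-D}$ is positive definite and has a convergent diagonal. Being bounded and semialgebraic, it converges to some $\bar X\succeq0$. Every eigenvector $v$ of $D$ lies in one of the spaces $U_l$, so

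$$v^T\bar Xv=c(v)>0.\tag{7}$$

By Lemma 2.3, $X_{\mu/2}\preceq\kappa X_\mu$. Multiplying by $\mu^{-D}$ on both sides and passing to the limit gives

$$2^{-D}\bar X2^{-D}\preceq\kappa\bar X.$$

Hence $\ker\bar X$ is invariant under $2^{-D}$. If it were nontrivial, it would contain an eigenvector of $D$, contrary to (7). Thus $\bar X\succ0$. Since $X_\mu$ and $Y_\mu=\mu X_\mu^{-1}$ are bounded, all $a_i$ lie in $[0,1]$.

We now have $\kappa^{-1}\mu^{2D}\preceq X_\mu\preceq\kappa\mu^{2D}$ for small $\mu$. The boundedness of $X_\mu$ and $Y_\mu$ extends this to all $\mu\in(0,1]$. Lemma 2.3 with $\mu'=\mu$ gives the same bounds for the matrix $X$ of any $(z,\mu)\in\mathcal N$. Together with $\frac78\mu X^{-1}\preceq Y\preceq\frac98\mu X^{-1}$ and (4), this proves the first claim.

Finally, Lemma 2.3 applies to any solution $(X,Y)$, with its own $\rho$, and gives $\langle X,Y_\mu\rangle+\langle X_\mu,Y\rangle=O(\mu)$. Therefore $X_{ii}=O(\mu^{a_i})$ and $Y_{ii}=O(\mu^{1-a_i})$. Letting $\mu\downarrow0$ and using semidefiniteness proves the second claim. □

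We call these numbers $a_i$ the *exponents of the problem*. In the remaining proofs of Sections 2 and 3 we assume $Q_*=I$. This is harmless, because all our constructions are compatible with an orthogonal change of basis.

**Theorem 2.5** *Use the exponents of the problem, in a basis with $Q_*=I$. For $(z,\mu)\in\mathcal N$, $y:=\Gamma_\mu^{-1}z$ and $w\in W$, there is a pair $u_w$ with*

$$u_w=O(1),\qquad\mathcal Mu_w=q_w+O(\mu^\gamma),\qquad\pi_{\ge w}u_w=\pi_wy+O(\mu^\gamma).\tag{8}$$

*Moreover, $\Phi$ has a central zero, and the component $z_0$ of every central zero is a maximally complementary solution of (1).*

**Proof.** For $w=0$, take $u_0=z$. For $w>0$, consider $u=\mu^{-w}(z-z^*)$. Since $\pi_{>0}z^*=0$,

$$\mathcal Mu=\mu^{1-w}q_1,\qquad\pi_{\ge w}u=\sum_{v\ge w}\mu^{v-w}\pi_vy.$$

As $y\in\mathcal C$, the last two relations in (8) hold for $u$. In particular, the image of $u$ under the fixed linear map $(\mathcal M,\pi_{\ge w})$ is bounded. Its preimage of minimal norm is the required $u_w$.

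Now let $\mu\downarrow0$ along the central path. Every accumulation point of $(I,(u_w))$ is a zero of $\Phi$ with leading part in $\mathcal C$, and hence is central. The last claim follows from Lemma 2.1 and Theorem 2.4. □

## 3 Algorithm and Convergence

The method uses only the inexact data. We write $\tilde{\mathcal M},\tilde q_w,\tilde\Phi$ for the objects formed from them. We first divide $\tilde{\mathcal T}$ by $\max\{1,\|\tilde{\mathcal T}\|\}$. This at most doubles the data error and makes (3) valid for $\tilde{\mathcal M}$. Spectral decompositions, logarithms and powers are taken to be exact.

The first phase consists of standard infeasible path-following steps. Suppose that

$$z\succ0,\qquad\tilde{\mathcal M}z=\tilde q+\mu\tilde q_1,\qquad\sigma(z,\mu)\le1/16.\tag{9}$$

These conditions hold for $(z,\mu)=(e,1)$. Put $E:=X^{1/2}YX^{1/2}/\mu-I$, and call

$$(U,V):=\big(X^{-1/2}\Delta X\,X^{-1/2},\;X^{1/2}\Delta Y\,X^{1/2}/\mu\big)$$

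the *scaled form* of a pair $\Delta z=(\Delta X,\Delta Y)$. Consider the square linear system

$$\tilde{\mathcal M}\Delta z=-\theta\mu\tilde q_1,\qquad U+V=-E-\theta I.\tag{10}$$

It is nonsingular, since $\langle U,V\rangle\ge0$ and $U+V=0$ force $U=V=0$. Its solution is affine in $\theta$. A *Newton step with target $\bar\mu<\mu$* chooses the largest $\theta\in[0,\min\{1/8,\,1-\bar\mu/\mu\}]$ with $\|U\|\le1/8$ and moves to $(z+\Delta z,(1-\theta)\mu)$.

**Algorithm 3.1** (Levenberg-Marquardt Method for Inexact Data)

(S.0) Let $0<\varepsilon\le\tau\le1/4$. Normalize $\tilde{\mathcal T}$ as above, and set $t:=\tau^{1/4}$.

(S.1) Starting from $(e,1)$, take Newton steps with target $t$ until $\mu=t$, and call the result $z'$. Continue with target $t^2$ until $\mu=t^2$, and call the result $(X'',Y'')$.

(S.2) Compute $X''=Q^0\operatorname{diag}(\lambda_i)(Q^0)^T$ with $Q^0$ orthogonal and $\lambda_1\ge\dots\ge\lambda_n$. Among the fractions in $[0,1]$ with denominator at most $\sqrt{\ln(1/\tau)}$, let $a_i$ be one nearest to $\ln\lambda_i/\ln(t^2)$. Form $W,\gamma,\tilde\Phi$ with these exponents.

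(S.3) Put $y^0:=\Gamma_t^{-1}(Q^0\cdot z')$. For each $w\in W$, let $z_w^0$ be the minimizer of

$$u\mapsto\|\tilde{\mathcal M}u-\tilde q_w\|^2+\|\pi_{\ge w}(Q^0\cdot u)-\pi_wy^0\|^2+t^\gamma\|u\|^2.\tag{11}$$

Set $\xi^0:=(Q^0,(z_w^0))$ and $k:=0$.

(S.4) Put $\nu_k:=\|\tilde\Phi(\xi^k)\|$. If $\nu_k\notin(\varepsilon,1/2]$, or if $k\ge1$ and $\nu_k>\nu_{k-1}^{3/2}$, then STOP and return $z_0^k,n_0,n_1$.

(S.5) With $J_k:=\tilde\Phi'(\xi^k)$, solve

$$(J_k^TJ_k+\nu_kI)d^k=-J_k^T\tilde\Phi(\xi^k).\tag{12}$$

Set $\xi^{k+1}:=\xi^k+d^k$, increase $k$ by one, and return to (S.4).

The following is our main result.

**Theorem 3.2** *Suppose that (1) has a solution $z^*\preceq\rho e$, where $\rho\ge1$. There are constants $\tau_0,\kappa>0$, depending only on $\mathcal T$ and $q$, with the following property. Whenever $0<\varepsilon\le\tau\le\tau_0$ and the data error satisfies $\delta\le\tau$:*

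*(a) Algorithm 3.1 stops after $O(\rho^2n\log(1/\tau))$ Newton steps and at most $1+\log_{3/2}\log_2(1/\varepsilon)$ Levenberg-Marquardt steps. The latter satisfy $\nu_{k+1}\le\kappa(\nu_k^2+\delta)$.*

*(b) The exact problem has a maximally complementary solution $\bar z$ such that the returned pair satisfies*

$$\|z_0^k-\bar z\|\le\kappa(\delta+\varepsilon).$$

*(c) The matrices of $\bar z$ have the returned ranks $n_0,n_1$, and their nonzero eigenvalues lie in $[\kappa^{-1},\kappa]$.*

The bound in (b) contains the actual error $\delta$, which the method does not know and which may be far smaller than $\tau$. For exact data, (a) gives quadratic convergence. We prove the theorem through three lemmas, taking for $z^*$ a solution with the smallest admissible $\rho$.

**Lemma 3.3** *For sufficiently small $\tau$ and $\delta\le\tau$, step (S.1) preserves (9) and ends after $O(\rho^2n\log(1/\tau))$ Newton steps. For each of its iterates $(z,\mu)$, there is $(\hat z,\mu)\in\mathcal N$ with $\hat z=z+O(\delta)$.*

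**Proof.** For $\theta=0$ we have $\langle U,V\rangle\ge0$ and hence $\|U\|\le\|E\|\le1/16$. So the step is well defined. The scaled form of $z+\Delta z$ is $(I+U,(1-\theta)I-U)\succ0$. These two matrices commute, so the new value of $\sigma$ is

$$\frac{\|\theta U+U^2\|}{1-\theta}\le\frac1{28}.$$

Thus (9) is preserved.

Put $h:=\frac12(\tilde q-\tilde{\mathcal M}z^*)$ and $\tilde z:=z^*+(h,-h)$. Then $\tilde{\mathcal M}\tilde z=\tilde q$. Since $h=O(\delta)$ and $\mu\ge\sqrt\tau$, we have $\|h\|\le\mu/2$ for small $\tau$. Hence

$$v:=(1-\mu)\tilde z+\mu e=(1-\mu)z^*+v',\qquad\tfrac12\mu e\preceq v'\preceq\tfrac32\mu e.$$

We have $\tilde{\mathcal M}v=\tilde{\mathcal M}z$ and $g(z)+g(v)\le(\frac{17}{16}+3\rho+\frac94)n\mu\le7\rho n\mu$. So (3) gives

$$\operatorname{tr}X+\operatorname{tr}Y\le14\rho n.\tag{13}$$

Let $(R,S)$ be the scaled form of $\mu(\tilde z-e)$. Both matrices of $\tilde z-e$ have spectral norm at most $2\rho$. Therefore

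$$\|R\|\le2\rho\mu\operatorname{tr}X^{-1}\le\tfrac{32}{15}\rho\operatorname{tr}Y,\qquad\|S\|\le2\rho\operatorname{tr}X.$$

Let $(\dot U,\dot V)$ be the derivative of $(U,V)$ with respect to $\theta$. Then $\dot U+\dot V=-I$, and $(\dot U-R,\dot V-S)$ is the scaled form of an element of $\ker\tilde{\mathcal M}$. It follows that $\|\dot U-R\|\le\|I+R+S\|$, and so

$$\|\dot U\|\le\sqrt n+2\|R\|+\|S\|\le71\rho^2n.$$

Every step that does not reach its target thus has $\theta\ge1/(1136\rho^2n)$. This proves the step count.

Finally, let $h':=\frac12(q+\mu q_1-\mathcal Mz)$ and $\hat z:=z+(h',-h')$. Then $\mathcal M\hat z=q+\mu q_1$. By (9) and (13), we have $h'=O(\delta)$, $X=O(1)$ and $X^{-1}=O(1/\mu)$. Hence the scaled form of $\hat z$ is $(I,I+E)+O(\delta/\mu)$. Since $\delta/\mu\le\sqrt\tau$, we get $(\hat z,\mu)\in\mathcal N$ for small $\tau$. □

**Lemma 3.4** *For sufficiently small $\tau$ and $\delta\le\tau$, step (S.2) finds the exponents of the problem. Furthermore,*

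$$\xi^0=O(1),\qquad\Phi(\xi^0)=O(t^{\gamma/2}),\qquad\operatorname{dist}(\Lambda(\xi^0),\mathcal C)=O(t^{\gamma/2}).$$

**Proof.** In this proof, $a_i$ denotes the true exponents. All weights are at most one, so $\|\Gamma_\mu^{-1}\|\le1/\mu$. Lemma 3.3, Theorem 2.4 and $\delta\le t^4$ therefore give

$$\kappa^{-1}\operatorname{diag}(t^{2a_i})\preceq X''\preceq\kappa\operatorname{diag}(t^{2a_i}).\tag{14}$$

By the monotonicity of eigenvalues, $\kappa^{-1}t^{2a_i}\le\lambda_i\le\kappa t^{2a_i}$. Thus

$$\ln\lambda_i/\ln(t^2)=a_i+O(1/\ln(1/\tau)).$$

If $a_i$ has denominator $p$, every other fraction admitted in (S.2) is at distance at least $1/(p\sqrt{\ln(1/\tau)})$ from $a_i$. So the rounding returns $a_i$ for small $\tau$.

Evaluating (14) and the corresponding bounds for $(X'')^{-1}$ on the $j$th column of $Q^0$ yields

$$t^{2a_i}(Q^0_{ij})^2\le\kappa\lambda_j,\qquad t^{-2a_i}(Q^0_{ij})^2\le\kappa/\lambda_j.$$

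Hence $Q^0_{ij}=O(t^{|a_i-a_j|})$. The three matrices $Q^0$, $t^DQ^0t^{-D}$ and $t^{-D}Q^0t^D$ agree in the positions with $a_i=a_j$, and all their other entries are $O(t^\gamma)$. Their common block diagonal part is orthogonal up to $O(t^\gamma)$. If $P\in\mathcal G$ is its orthogonal polar factor, all three matrices equal $P+O(t^\gamma)$.

Let $(\hat z,t)\in\mathcal N$ be the point that Lemma 3.3 associates with $z'$, and put $y:=\Gamma_t^{-1}\hat z\in\mathcal C$. Then

$$y^0=\Gamma_t^{-1}(Q^0\cdot\Gamma_ty)+O(\delta/t)=P\cdot y+O(t^\gamma).\tag{15}$$

Take the pairs $u_w$ that Theorem 2.5 provides for $(\hat z,t)$. They are bounded, and they satisfy $\tilde{\mathcal M}u_w-\tilde q_w=O(t^\gamma)$ and

$$\pi_{\ge w}(Q^0\cdot u_w)-\pi_wy^0=P\cdot(\pi_{\ge w}u_w-\pi_wy)+O(t^\gamma)=O(t^\gamma).$$

The minimum of (11) is therefore $O(t^\gamma)$. Consequently $z_w^0=O(1)$, and both residuals in (11) are $O(t^{\gamma/2})$ at $z_w^0$. This gives $\Phi(\xi^0)=O(t^{\gamma/2})$ and $\Lambda(\xi^0)=y^0+O(t^{\gamma/2})$. Since $P\cdot y\in\mathcal C$, the last claim follows from (15). □

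The third lemma adapts the error bound analysis of the Levenberg-Marquardt method [7, 23] to perturbed equations. A related result for a truncated Newton method is in [25].

**Lemma 3.5** *Every central zero $\xi^*$ of $\Phi$ has a neighborhood $\mathcal U$ with the following property. If $\xi^0\in\mathcal U$ and $\delta$ is sufficiently small, then the iteration (S.4)–(S.5) satisfies*

$$\nu_{k+1}\le\kappa(\nu_k^2+\delta).\tag{16}$$

*It stops after at most $1+\log_{3/2}\log_2(1/\varepsilon)$ steps, within $\kappa(\delta+\varepsilon)$ of a central zero $\bar\xi$ with $\kappa^{-1}e\preceq\Lambda(\bar\xi)\preceq\kappa e$.*

**Proof.** The map $\tilde\Phi-\Phi$ is affine, with coefficients of size $O(\delta)$. Hence $\nu_0$ is as small as we wish if $\mathcal U$ and $\delta$ are small. The step $d^k$ minimizes $\|\tilde\Phi(\xi^k)+J_kd\|^2+\nu_k\|d\|^2$. Comparison with $d=0$ gives

$$\|\tilde\Phi(\xi^k)+J_kd^k\|\le\nu_k,\qquad\|d^k\|^2\le\nu_k.\tag{17}$$

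Whenever step $k$ is taken, (S.4) ensures $\varepsilon<\nu_k\le\nu_0^{(3/2)^k}$. This proves the step count. By (17), it also shows that the total length of all steps tends to zero with $\nu_0$. We may thus assume that all iterates, including the last, lie in a small ball about $\xi^*$ on which Theorem 2.2 (b) applies.

Fix $k$ and omit this index. Let $\bar\xi\in\mathcal Z$ be nearest to $\xi$, and put $r:=\|\xi-\bar\xi\|$. The error bound gives

$$r=O(\nu+\delta).\tag{18}$$

By Taylor's theorem,

$$\|\tilde\Phi(\xi+d)\|\le\|\tilde\Phi(\xi)+Jd\|+O(\|d\|^2).\tag{19}$$

If $\nu\le\delta$, then (16) follows from (17) and (19).

Now let $\nu>\delta$, so that $r=O(\nu)$. Put $\bar J:=\Phi'(\bar\xi)$. Theorem 2.2 (b) gives $\Phi(\xi)=\bar J\bar J^Tv+O(r^2)$ with $v=O(\nu)$. Since $J=\bar J+O(\nu)$, we obtain

$$\tilde\Phi(\xi)=JJ^Tv+f,\qquad f=O(\nu^2+\delta).$$

Equation (12) is equivalent to $d=-J^T(JJ^T+\nu I)^{-1}\tilde\Phi(\xi)$. Therefore

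$$\|d\|\le\|J\|\|v\|+\frac{\|f\|}{2\sqrt\nu}=O(\nu+\sqrt\delta)$$

and

$$\|\tilde\Phi(\xi)+Jd\|=\|\nu(JJ^T+\nu I)^{-1}\tilde\Phi(\xi)\|\le\nu\|v\|+\|f\|=O(\nu^2+\delta).$$

Inserting both estimates into (19) proves (16).

Consider the final index $k$. By (16) and the smallness of $\nu_0$ and $\delta$, the case $\nu_k>1/2$ does not occur. So either $\nu_k\le\varepsilon$ or $\nu_k>\nu_{k-1}^{3/2}$. In the second case, we may assume $\kappa\nu_{k-1}^{1/2}\le1/2$, and (16) gives $\nu_k\le\frac12\nu_k+\kappa\delta$. In both cases $\nu_k=O(\delta+\varepsilon)$, and (18) gives the distance estimate. The remaining properties of $\bar\xi$ follow from its closeness to $\xi^*$. □

**Proof of Theorem 3.2.** Let $\kappa_1$ be the bound on $\|\xi^0\|$ from Lemma 3.4. The set

$$\mathcal K:=\{\xi\mid\Phi(\xi)=0,\ \|\xi\|\le\kappa_1,\ \Lambda(\xi)\in\mathcal C\}$$

is compact and consists of central zeros. Cover it by finitely many open neighborhoods from Lemma 3.5.

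By Lemma 3.4, for any sequence of inputs with $\delta\le\tau\to0$, all accumulation points of the bounded sequence of starting points $\xi^0$ lie in $\mathcal K$. Hence there is $\tau_0>0$ such that $\xi^0$ lies in one of these neighborhoods whenever $\delta\le\tau\le\tau_0$. Decrease $\tau_0$ so that Lemmas 3.3 to 3.5 apply, and take the largest of the finitely many constants. These lemmas give (a). Statements (b) and (c) hold for the component $\bar z:=\bar z_0$ of $\bar\xi$, by Lemma 2.1 and Theorem 2.5. □

## 4 Extension to Arbitrary Semidefinite Programs and Limits of the Results

### 4.1 Extension to Arbitrary Semidefinite Programs

Consider the program

$$p^*:=\inf\{\langle C,X\rangle\mid\mathcal AX=b,\ X\succeq0\},\tag{20}$$

with no assumption on $\mathcal A,b,C$. We are given data with error

$$\delta:=\|\tilde{\mathcal A}-\mathcal A\|+\|\tilde b-b\|+\|\tilde C-C\|\le\tau.$$

Because Theorem 3.2 loses only a constant factor in accuracy, the output of one run can serve as data for the next. This allows us to carry out the double facial reduction scheme of [13] with inexact data.

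Call a vector or linear map *recoverable* if it depends only on the exact problem and we can compute it with error $O(\delta+\varepsilon)$ whenever $\delta,\varepsilon\le\tau$ and $\tau$ is sufficiently small. Sums and products of recoverable objects are recoverable. So are the pseudoinverse of a recoverable map and the orthogonal projectors onto its kernel and range. Indeed, discarding the singular values below $\sqrt\tau$ restores the exact rank, and these objects are locally Lipschitz on matrices of fixed rank [21]. Thus, if a nonempty affine space has recoverable equations, its point of minimal norm and the projector onto its direction space are recoverable.

The next lemma is a stable version of the one-step facial reduction in [19].

**Lemma 4.1** *Let $\mathcal P=\{X\in\mathbb S^n\mid\mathcal AX=b\}$ have recoverable equations, and put $\mathcal P_+:=\{X\in\mathcal P\mid X\succeq0\}$. For sufficiently small $\tau$, one run of Algorithm 3.1, with matrices of order $n+1$ and $\rho=1$, decides whether $\mathcal P_+$ is empty. If it is not, the run yields*

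- *a bounded matrix within $O(\delta+\varepsilon)$ of an element of maximal rank in $\mathcal P_+$,*
- *this maximal rank, and*
- *recoverable equations for the affine hull of $\mathcal P_+$.*

**Proof.** The projector $\Pi$ onto

$$L:=\{\operatorname{diag}(X,x_0)\in\mathbb S^{n+1}\mid\mathcal AX=x_0b\}$$

is recoverable. For $\mathcal T=2\Pi-I$ and $q=0$, the linear equation in (1) says that $z\in L\times L^\perp$. This problem has the solution $0$. Its data are known with error $O(\delta+\varepsilon)\le\sqrt\tau$, so we run Algorithm 3.1 with $\sqrt\tau$ in place of $\tau$.

By Theorem 3.2, we obtain an $O(\delta+\varepsilon)$ approximation of a positive semidefinite element $\operatorname{diag}(\bar X,\bar x_0)$ of $L$ of maximal rank, whose nonzero eigenvalues lie in $[\kappa^{-1},\kappa]$. Its range contains the range of every positive semidefinite element of $L$. Hence $\mathcal P_+\ne\emptyset$ if and only if $\bar x_0>0$. Since $\bar x_0=0$ or $\bar x_0\ge\kappa^{-1}$, comparing the computed value with $\sqrt\tau$ decides this.

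If $\bar x_0>0$, then $\bar X/\bar x_0$ has maximal rank in $\mathcal P_+$, namely $n_0-1$. The projector $P$ onto its range depends only on $\mathcal P$, and the eigenvalue bounds make it recoverable. The affine hull of $\mathcal P_+$ is $\{X\in\mathcal P\mid X=PXP\}$. □

We also need a standard form of duality. Let $\mathcal P$ be a nonempty affine space that equals the affine hull of $\mathcal P_+$. Let $L$ be its direction space, and let $X^\circ\in\mathcal P$. Then, with $\sup\emptyset=-\infty$,

$$\inf_{X\in\mathcal P_+}\langle C,X\rangle=\sup\{\langle X^\circ,C-Y\rangle\mid Y\in C+L^\perp,\ Y\succeq0\},\tag{21}$$

and the supremum is attained if it is finite. Indeed, the two objective values differ by $\langle X,Y\rangle\ge0$. Moreover, $\mathcal P$ lies in the space $\{X\mid X=PXP\}$, with $P$ as in the last proof, and Slater's condition holds in that space. If the infimum is finite, conic duality there provides a matrix $Y$ that gives equality.

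**Theorem 4.2** *For every program (20) there are $\tau_0,\kappa>0$ with the following property. If $0<\varepsilon\le\tau\le\tau_0$ and $\delta\le\tau$, then at most four runs of Algorithm 3.1, with matrices of order at most $2n+1$,*

*(a) decide whether the exact program is infeasible, is unbounded, has a finite unattained infimum, or has an optimal solution;*

*(b) give $p^*$ with error at most $\kappa(\delta+\varepsilon)$, if $p^*$ is finite;*

*(c) give a matrix within $\kappa(\delta+\varepsilon)$ of an optimal solution of maximal rank, together with this rank, if an optimal solution exists.*

*In total, the runs take $O(n\log(1/\tau))$ Newton steps and $O(\log\log(1/\varepsilon))$ Levenberg-Marquardt steps.*

**Proof.** Each run is an application of Lemma 4.1.

The first run decides whether (20) is feasible. If it is, we obtain recoverable equations for the affine hull $\mathcal P$ of the feasible set. Let $L$ be its direction space and $X^\circ$ its point of minimal norm.

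The second run treats $C+L^\perp$. By (21), this space contains no positive semidefinite matrix if and only if $p^*=-\infty$. Otherwise we obtain the affine hull $\mathcal D$ of its positive semidefinite elements, with direction space $L_1$ and point of minimal norm $Y^\circ$. By (21),

$$p^*=\langle X^\circ,C\rangle-m^*,\qquad m^*:=\min_{Y\in\mathcal D_+}\langle X^\circ,Y\rangle,$$

and this minimum is attained.

The third run treats the affine space of all matrices $\operatorname{diag}(X,Y)$ with

$$X\in X^\circ+L_1^\perp,\qquad Y\in\mathcal D,\qquad\langle X^\circ,Y\rangle=\langle Y^\circ,X^\circ-X\rangle.$$

Its equations are recoverable. Apply (21) to $\mathcal D$ with the cost matrix $X^\circ$. This shows that the space has a positive semidefinite element, and that every such element satisfies $\langle X^\circ,Y\rangle=m^*$. Hence $m^*$ and $p^*$ are recoverable.

The equations $\mathcal AX=b$, $\langle C,X\rangle=p^*$ are therefore recoverable as well. The fourth run treats them, decides attainment and proves (c). The step counts follow from Theorem 3.2 with $\rho=1$. □

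The same tool tests the solvability assumption of Theorem 3.2.

**Corollary 4.3** *For every problem (1) there is $\tau_0>0$ such that, if $0<\varepsilon\le\tau\le\tau_0$ and $\delta\le\tau$, one run of Algorithm 3.1 with matrices of order $O(n^2)$ decides whether the exact problem is solvable.*

**Proof.** Regard $s:=X+Y$ as a vector in orthonormal coordinates. Put $H:=I-\mathcal T^T\mathcal T\succeq0$ and $\ell(s):=2\langle\mathcal Ts,q\rangle+\|q\|^2$. If $\mathcal Mz=q$, then $4g(z)=s^THs-\ell(s)$. By a Schur complement argument, $g(z)\le0$ is equivalent to

$$Z(s):=\begin{pmatrix}H&Hs\\s^TH&\ell(s)\end{pmatrix}\succeq0.$$

Now apply Lemma 4.1 to the affine space of all $\operatorname{diag}(X,Y,Z(X+Y))$ with $\mathcal M(X,Y)=q$. □

### 4.2 Limits of the Results

The following variant of Sturm's example [22] shows why the restrictions in Theorem 3.2 are needed.

**Proposition 4.4** *Let $m\ge2$, $n=2m$ and $N=2^m$. There are solvable problems (1) with data $(\mathcal T,q+sq')$, $s\ge0$, such that every solution for the parameter $s$ has distance at least $(s/N)^{1/(N-1)}$ from every solution for the parameter $0$.*

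**Proof.** Minimize $x_m-sx_0$ over the positive semidefinite block diagonal matrices $X$ with blocks

$$\begin{pmatrix}1&x_{i-1}\\x_{i-1}&x_i\end{pmatrix},\qquad i=1,\dots,m.$$

For given $x_0$, the least feasible value of $x_m$ is $x_0^N$. Thus the minimum is attained, and every minimizer has $x_0=(s/N)^{1/(N-1)}$. Slater's condition holds, so the optimality conditions are solvable. They have the form (1) with $\mathcal T=2\Pi-I$, where $\Pi$ projects onto the direction space of the matrices $X$, and with a right-hand side that is affine in $s$. □

This family has the following consequences.

- **Solving the perturbed problem is not enough.** If the exact parameter is $0$ and we solve the problem with parameter $s$ exactly, the error is at least of order $\delta^{1/(2^{n/2}-1)}$. Algorithm 3.1 has error $O(\delta+\varepsilon)$ on the same data.
- **The constants cannot both be locally uniform.** Give any method the data with parameter $s$ and $\varepsilon=\tau=s\|q'\|$. This input is consistent with both exact parameters $0$ and $s$. As $s\downarrow0$, the output cannot be within $O(s)$ of both solution sets.
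- **A bound on the data error is needed.** Suppose that a method receives only the data and $\varepsilon$, and has error $O(\delta+\varepsilon)$ for each exact problem and all small $\delta,\varepsilon$. Give it the data with a small parameter $s$, and let $\varepsilon\downarrow0$. Its outputs must approach the solution set for $s$ while staying within $O(s)$ of the solution set for $0$, which is impossible.
- **The perturbed equations can be inconsistent.** For small $s>0$, the map $\tilde\Phi$ has no zero near a given central zero of $\Phi$. By Lemma 2.1 and Theorem 2.2, such a zero would produce solutions for $s$ and for $0$ at distance $O(s)$. The implicit function theorem then shows that $\Phi'$ is not surjective at the central zeros, so the system (2) is redundant there.

## 5 Conclusions

Every solvable monotone semidefinite linear complementarity problem has a least squares formulation of polynomial size with a local Lipschitz error bound. Once the available bound on the data error is below a problem-dependent threshold, this formulation can be found from the inexact data, and it yields a solution with error linear in the data error and the tolerance. Thus, for a fixed problem and large $k$, data with $k$ correct digits give a solution with $k-O(1)$ correct digits, whatever the singularity degree. The same holds for the finite optimal value of any semidefinite program.

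Our analysis is asymptotic. The threshold may be very small when the exponents lie close together, and we have neither analyzed rounding errors inside the method nor tested it numerically. It remains open whether the exponents can be found a few at a time, with a least squares correction after each group. Such a procedure might give a much larger threshold for problems of high singularity degree.
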